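\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage,tikz,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Cov}{Cov}

\title{Lower Bounds for Calibration via $q_x$-Bass Martingales:\\ The Projection Step Is NP-Hard for Two Assets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marini's projected subgradient method for martingale calibration works on the set $K^\eps$ of marginal weights that remain admissible under perturbations of Euclidean size $\eps$. We show that this set is intractable for two assets, although admissibility itself is a linear program. Consider square lattices with $m$ points, one time step, no price constraints and $0<\eps\le 1/(4m)$. For efficiently computable $\eps$, membership in $K^\eps$ is coNP-complete, and one iteration of the method with Brownian reference is NP-hard in the worst case over starting points, step sizes and time steps. For infinitely many $m$, every linear description of $K^\eps$, even with auxiliary variables, has size $2^{m^{\Omega(1)}}$, and every semidefinite description has superpolynomial size. Under a prescribed initial law and basket option constraints, the largest $\eps$ for which the method can be started is NP-hard to approximate within any constant factor.
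\end{abstract}

\section{Introduction}

Two laws are the marginals of a martingale exactly when they are in convex order \cite{St65}. A calibration method that searches over marginal laws must therefore keep track of this order. For one asset it suffices to compare call prices. For two assets there is no comparably small family of test functions, because the extremal convex functions are dense \cite{Jo74}; see \cite{Gu26} for a recent discussion of multivariate criteria. The usual remedy is to carry the martingale couplings as variables, which gives a linear program when the laws have finite support \cite{GuOb19}.

A different route was recently taken by Marini \cite{Ma26}. To approximate the calibrated martingale whose volatility is closest to that of a reference diffusion in $\RR^d$, that paper minimizes
\begin{equation}\label{eq:objective}
\sum_{i=1}^n\ \inf_{\pi\in\mathcal M(\eta_i,\eta_{i+1})}\int \mathcal W_2^2\big(\pi_x,q_x^{(i)}\big)\,\eta_i(dx)
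\end{equation}
over chains $\eta_1\preceq_c\dots\preceq_c\eta_{n+1}$ that match the observed prices. Here $q_x^{(i)}$ are the reference transition kernels. Each marginal is placed on a grid of $m$ points, and only the weights $P$ are optimized. The admissible weights form a polytope $K$, on which \eqref{eq:objective} is a convex function $\widetilde F$. Its subgradients come from $q_x$-Bass martingales \cite{Ma26b}, which may fail to exist on the relative boundary of $K$. Both optimization methods of \cite[Algorithms~2 and~3]{Ma26} therefore work on
\[
K^\eps:=\{P\in K:\ B_\eps(P)\cap\aff(K)\subseteq K\},
\]
where $B_\eps(P)$ is the Euclidean ball. The second method chooses $P^{(0)}\in K^\eps$ and iterates
\begin{equation}\label{eq:step}
P^{(k+1)}=\Pi_{K^\eps}\big(P^{(k)}-\tau_kG^{(k)}\big),\qquad G^{(k)}\in\partial\widetilde F(P^{(k)}).
\end{equation}
For suitable step sizes, the iterates converge to an optimizer whenever $K^\eps$ contains one \cite[Theorem~4.8]{Ma26}.

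We ask whether this convergence theorem can be supplemented by a polynomial bound on the cost of an iteration. For $d=2$ it cannot, unless $\mathrm P=\mathrm{NP}$. The reason is a property of the convex order itself. Given two laws in convex order on a planar square lattice, it is NP-hard to compute how far their weights can be moved, in Euclidean norm, before they cease to be such a pair.

The closest earlier results concern arbitrary polytopes. It is hard to decide whether a ball lies in the convex hull of given points \cite{FrOr85}, to maximize a norm over a polytope \cite{BGKL90}, and to compute or approximate various radii \cite{GrKl93,Br02}. We borrow from this literature the observation that Boolean vectors are the points of a cube farthest from its centre. Those reductions are free to design the polytope. Without price constraints, ours is determined by the size of the lattice, and the whole instance must be stored in the point $P$. On the side of convexity, Mirebeau \cite{Mi16} showed that the cone of convex functions on a planar grid is typically described by about $m^2$ inequalities. The facets of $K$ come instead from the extreme rays of such cones. We know of no earlier hardness result or superpolynomial size bound for $K^\eps$.

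In Section~\ref{sec:cells}, we introduce the polytope of a square lattice with one time step and no price constraints. We then construct a linear functional which forces the kinks of a convex function to solve prescribed linear equations. In Section~\ref{sec:boolean}, we choose these equations so that the convex functions of largest Euclidean norm correspond to the solutions of a Boolean system (Proposition~\ref{prop:encoding}).

Section~\ref{sec:lower} contains the main results. On these lattices $K^\eps$ is empty for $\eps>2/m$, and the first two results cover $0<\eps\le1/(4m)$. Theorem~\ref{thm:step} shows, for efficiently computable $\eps$, that membership in $K^\eps$ is coNP-complete. It also shows that the first iterate of \eqref{eq:step} is NP-hard to compute for the Brownian reference, when the starting point, step size and time step are part of the input. Theorem~\ref{thm:lifts} needs no complexity assumption: for infinitely many lattice sizes, no choice of auxiliary variables gives $K^\eps$ a linear or semidefinite description of polynomial size. Theorem~\ref{thm:start} adds a prescribed initial law and prices of basket options. It shows that deciding whether a starting point exists is hard, even up to any constant factor in $\eps$.

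These are worst-case statements about $K^\eps$. They do not contradict \cite[Theorem~4.8]{Ma26}, and they do not say that minimizing $\widetilde F$ over $K$ is NP-hard. Section~\ref{sec:further} shows that $K^\eps$ has a short description for one asset. It also shows that, in every dimension, a different feasible set has a short description and preserves the convergence theorem.

\paragraph{Notation.}
We write $\mu\preceq_c\nu$ if $\int u\,d\mu\le\int u\,d\nu$ for every convex $u:\RR^d\to\RR$. The set of martingale couplings is $\mathcal M(\mu,\nu)$, their transition kernels are $\pi_x$, and $\mathcal W_2$ is the quadratic Wasserstein distance. Measures on a finite set are identified with their weight vectors. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$, and $\Pi$ denotes Euclidean projection. We write $\aff$ for the affine hull and $\ri$ for the relative interior.

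A \emph{linear lift of size $k$} represents a polytope as an affine image of an affine section of $\RR_+^k$. A \emph{semidefinite lift of size $k$} uses the cone of positive semidefinite $k\times k$ matrices instead.

\section{The convex order on a square lattice and the cell functional}\label{sec:cells}

Until Section~\ref{sec:further} we take $d=2$ and $n=1$. For an integer $R\ge2$, let
\[
X_R:=\{1,\dots,R-1\}^2,\qquad Y_R:=\{0,\dots,R\}^2,\qquad m:=(R+1)^2 .
\]
The first grid lies in the interior of the convex hull of the second, as required in \cite{Ma26}. That paper uses the same number of points at all dates, while we let the first grid be smaller. For $P=(\mu,\nu)\in\RR^{X_R}\times\RR^{Y_R}$, put
\[
I_P(u):=\int u\,d\nu-\int u\,d\mu .
\]
Let $\Acal$ be the affine space of pairs with unit masses and equal means, and let $\Lcal$ be its direction space. Without price constraints, the admissible polytope is
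\[
K_R:=\{P\in\Acal:\ P\ge0,\ I_P(u)\ge0\text{ for every convex }u\}.
\]
It does not change if both grids are translated and dilated together.

For a subspace $\Lcal'\subseteq\Lcal$, define the seminorm
\[
\|u\|_{\Lcal'}:=\max\{I_H(u):\ H\in\Lcal',\ |H|\le1\}.
\]
Let $\Gamma(u)$ be the orthogonal projection of $(-u|_{X_R},u|_{Y_R})$ onto $\Lcal$. Then $\|\cdot\|_\Lcal$ is induced by the bilinear form $\langle u,u'\rangle_\Lcal:=\Gamma(u)\cdot\Gamma(u')=I_{\Gamma(u')}(u)$. For every affine $\ell$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:sup}
\|u\|_\Lcal=\|u-\ell\|_\Lcal\le\sqrt{2m}\,\max_{Y_R}|u-\ell| .
\end{equation}

\begin{lemma}[Properties of $K_R$]\label{lem:basic}\leavevmode
\begin{enumerate}
\item Let $P\in\Acal$. If $K_R$ contains $B_\eps(P)\cap(P+\Lcal')$, then
\[
I_P(u)\ge\eps\|u\|_{\Lcal'}\qquad\text{for every convex }u.
\]
The converse holds if $P\ge0$ and every weight of $P$ that varies along $\Lcal'$ is at least $\eps$.
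\item We have $\aff(K_R)=\Acal$. Every pair in $\ri(K_R)$ has a martingale coupling that charges all of $X_R\times Y_R$.
\item The set $K_R^\eps$ is empty for $\eps>2/m$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), the minimum of $I_{P+H}(u)$ over $H\in\Lcal'$ with $|H|\le\eps$ is $I_P(u)-\eps\|u\|_{\Lcal'}$. The condition on the weights ensures that $P+H\ge0$.

For (ii), each $x\in X_R$ is the mean of a law $\pi_x$ charging all of $Y_R$. Let $\mu$ be uniform on $X_R$, $\nu=\sum_x\mu(x)\pi_x$ and $P=(\mu,\nu)$. If the affine function $\ell$ supports a convex $u$ at $x$, then $I_P(u)\ge\mu(x)\int(u-\ell)\,d\pi_x$. By \eqref{eq:sup} and (i), $P$ is an interior point of $K_R$ in $\Acal$. Next, $K_R$ is a linear image of the polytope of all martingale couplings on $X_R\times Y_R$. This polytope has a strictly positive element, so all its relative interior points are strictly positive. They are mapped onto $\ri(K_R)$ by \cite[Theorem~6.6]{Ro70}.

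For (iii), some $y$ has $\nu(y)\le1/m$. Perturb $\nu$ by masses $\mp\eps/2$, alternating around a unit square of the lattice with a corner at $y$. This perturbation belongs to $\Lcal$, has norm $\eps$, and makes the weight of $y$ negative.
\end{proof}

By (ii), every pair in $\ri(K_R)$ is irreducible and has full supports. The standing irreducibility and support assumptions of \cite[Section~4]{Ma26} are therefore satisfied.

We now store a matrix in the curvatures of a family of almost horizontal curves. The underlying principle goes back to Maxwell \cite{Max64}: the gradient jumps of a continuous piecewise affine function must balance at each vertex.

\begin{definition}[Cells associated with a matrix]\label{def:cells}
Let $N\ge2$, $E\in\ZZ^{N\times N}$ and $a:=1+\max|E_{ki}|$. Define $(\kappa_{ik})_{0\le i,k\le N}$ by
\[
\kappa_{0k}:=-a\quad(k\ge0),\qquad \kappa_{i0}:=a,\quad\kappa_{ik}:=a+E_{ki}\quad(i,k\ge1).
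\]
Let $1/\omega$ be an integer with $1/\omega\ge8a(N+1)^2$, and set
\[
h_i(s):=i+\omega\sum_{k=0}^N\kappa_{ik}(s-k)^+,\qquad i=0,\dots,N.
\]
The \emph{cells} of the square $\Omega:=[-1,N+1]^2$ are the trapezoids
\[
C_{ik}:=\{(s,t):\ k-1\le s\le k,\ h_{i-1}(s)\le t\le h_i(s)\},\qquad 1\le i\le N,\quad 0\le k\le N+1,
\]
and the two caps $C_-:=\{t\le h_0(s)\}\cap\Omega$ and $C_+:=\{t\ge h_N(s)\}\cap\Omega$.
\end{definition}

For $s\in[-1,N+1]$ we have
\begin{equation}\label{eq:flat}
|h_i(s)-i|\le2a(N+1)^2\omega\le\tfrac14 .
\end{equation}
Moreover, $h_0$ is concave and $h_1,\dots,h_N$ are convex. Hence the cells are convex polygons that tile $\Omega$; see Figure~\ref{fig:cells}. Each cap has $N+5$ vertices.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.85]
\draw (-1,-1) rectangle (4,4);
\draw[thick] (-1,0)--(0,0)--(1,-0.06)--(2,-0.18)--(3,-0.36)--(4,-0.60) node[right]{$h_0$};
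\draw[thick] (-1,1)--(0,1)--(1,1.06)--(2,1.15)--(3,1.33)--(4,1.57) node[right]{$h_1$};
\draw[thick] (-1,2)--(0,2)--(1,2.06)--(2,2.21)--(3,2.39)--(4,2.63) node[right]{$h_2$};
\draw[thick] (-1,3)--(0,3)--(1,3.06)--(2,3.18)--(3,3.39)--(4,3.63) node[right]{$h_3$};
\draw (0,0)--(0,3) (1,-0.06)--(1,3.06) (2,-0.18)--(2,3.18) (3,-0.36)--(3,3.39);
\node at (0.5,-0.55) {$C_-$};
\node at (0.5,3.5) {$C_+$};
\node at (1.5,1.6) {\small $C_{22}$};
\end{tikzpicture}
\caption{The cells for $N=3$, with the curvatures exaggerated.}\label{fig:cells}
\end{figure}

Let $x_C$ be the average of the vertices of a cell $C$. We define the \emph{cell functional} and the \emph{kinks} of a function $u$ by
\[
J(u):=\sum_C\ \sum_{y\text{ vertex of }C}\big(u(y)-u(x_C)\big),
\]
\[
\lambda_i(u):=u(-1,i+1)-2u(-1,i)+u(-1,i-1),\qquad i=0,\dots,N.
\]
These linear functionals are nonnegative on convex functions and vanish on affine ones. For $\lambda=(\lambda_0,\dots,\lambda_N)$, we write $E\lambda$ for $E$ applied to $(\lambda_1,\dots,\lambda_N)$. The next lemma is proved in the appendix.

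\begin{lemma}[Rigidity]\label{lem:rigidity}\leavevmode
\begin{enumerate}
\item Let $\lambda\in\RR_+^{N+1}$ satisfy $\lambda_0=\sum_{i\ge1}\lambda_i$ and $E\lambda=0$. Then there is a convex function $u_\lambda$ equal to $\sum_{i=0}^N\lambda_i(t-h_i(s))^+$ on $\Omega$. It satisfies $J(u_\lambda)=0$ and $\lambda(u_\lambda)=\lambda$.
\item There is an absolute constant $C_0$ with the following property. If $u$ is convex and $\lambda=\lambda(u)$, then
\[
\Big|\lambda_0-\sum_{i\ge1}\lambda_i\Big|+|E\lambda|_\infty\le C_0N^2J(u)/\omega,
\]
and, for some affine $\ell$,
\[
\sup_\Omega\Big|u-\ell-\sum_{i=0}^N\lambda_i(t-h_i(s))^+\Big|\le C_0N^2J(u).
\]
\end{enumerate}
\end{lemma}

Let $g$ be a positive multiple of $4(N+5)/\omega$, and put $R:=(N+2)g$. We identify $Y_R$ with $\Omega\cap g^{-1}\ZZ^2$. Then all cell vertices belong to $Y_R$, and all the points $x_C$ belong to $X_R$.

\begin{proposition}[Realization by a pair of marginals]\label{prop:realization}
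Let $c\in(0,1/4]^N$, $T\ge2$ and $0<\rho\le1/(24N^2T)$. There is an explicit $P=(\mu,\nu)\in\ri(K_R)$ such that, for every convex $u$,
\begin{equation}\label{eq:realization}
I_P(u)\ge\rho\Big(\frac T2J(u)+\sum_{i=1}^Nc_i\lambda_i(u)\Big),\qquad\text{with equality if }J(u)=0.
\end{equation}
The weights of $\mu$ and $\nu$ on $X_R$ are at least $1/(2m)$, and those of $\nu$ on $Y_R\setminus X_R$ are at least $\rho T/(8R)$.
\end{proposition}

\begin{proof}
Let $n_C$ be the number of vertices of $C$, so that $W:=\sum_Cn_C=4N^2+10N+10\le12N^2$. Let $\mu$ be the average of the uniform law on $X_R$ and $W^{-1}\sum_Cn_C\delta_{x_C}$. On $\partial\Omega$, let $\bar u$ interpolate $u$ linearly between consecutive cell vertices. Define $\nu$ by requiring, for all functions $u$,
\[
I_P(u)=\rho\Big(TJ(u)+\frac{T}{8R}\sum_{y\in Y_R\setminus X_R}\big(u(y)-\bar u(y)\big)+\sum_{i=1}^Nc_i\lambda_i(u)\Big).
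\]
The right-hand side vanishes on affine functions, so $P\in\Acal$.

Let $u$ be convex, and let $\ell_C$ be an affine function supporting $u$ at $x_C$. The values of $u-\ell_C$ at the vertices of $C$ are nonnegative, and their sum is the contribution of $C$ to $J(u)$. By convexity,
\begin{equation}\label{eq:cell}
0\le u-\ell_C\le J(u)\qquad\text{on }C.
\end{equation}
Thus $|u-\bar u|\le J(u)$ on $\partial\Omega$. Since $Y_R\setminus X_R$ has $4R$ points, \eqref{eq:realization} follows.

Within $X_R$, the measure $\nu-\mu$ is negative only at the points $x_C$, where it equals $-\rho Tn_C\ge-n_C/(2W)$. A boundary point that is not a cell vertex has weight $\rho T/(8R)$. A cell vertex on the boundary has weight at least $\rho(T-T/2-1/2)\ge\rho T/4$. This proves the bounds on the weights.

Finally, \eqref{eq:sup} and Lemma~\ref{lem:rigidity}(ii) bound $\|u\|_\Lcal$ by a multiple of $J(u)+\sum_{i\ge1}\lambda_i(u)$, uniformly over convex $u$. Hence $P\in\ri(K_R)$ by Lemma~\ref{lem:basic}(i).
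\end{proof}

\section{Encoding of Boolean equations}\label{sec:boolean}

By Lemma~\ref{lem:basic}, membership in $K_R^\eps$ amounts to comparing a linear functional with the seminorm $\|\cdot\|_\Lcal$ on convex functions. This seminorm is imposed by the lattice, and it couples all the kinks. We therefore use patterns of kinks for which it becomes diagonal.

Let $r\ge2$. A \emph{Boolean system} is a system $B\xi=b$ of at most $r$ equations in $r$ unknowns. Each equation has at most three nonzero coefficients, all equal to $\pm1$, and a right-hand side in $\{0,1\}$. Let $S\subseteq\{0,1\}^r$ be its set of Boolean solutions. In this section, $A\lesssim A'$ means $A\le r^CA'$ for an absolute constant $C$. In particular, $C$ does not depend on $\omega$ or $g$.

Set $N:=6r$ and $(p_1,\dots,p_6):=(1,-5,10,-10,5,-1)$. For $(\xi_0,\xi)\in\RR\times\RR^r$, define $\Lambda(\xi_0,\xi)\in\RR^{N+1}$ by
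\[
\Lambda_0:=60r\,\xi_0,\qquad \Lambda_{6(j-1)+l}:=10\xi_0+(2\xi_j-\xi_0)p_l\qquad(1\le j\le r,\ 1\le l\le6).
\]
Note that $\Lambda_0=\sum_{i\ge1}\Lambda_i$, $\Lambda_{6j-3}=20\xi_j$ and $\Lambda_{6j-2}=20(\xi_0-\xi_j)$. The vector $\Lambda$ is nonnegative exactly when $0\le\xi_j\le\xi_0$ for all $j$. In the other direction, to any $\lambda\in\RR^{N+1}$ we associate
\begin{equation}\label{eq:readout}
\xi_0:=\frac1{60r}\sum_{i=1}^N\lambda_i,\qquad \xi_j:=\frac{\lambda_{6j-3}}{20}\quad(1\le j\le r).
\end{equation}
With this substitution, consider the linear equations
\[
\lambda_i=\Lambda_i(\xi_0,\xi)\quad(1\le i\le N),\qquad B\xi=\xi_0b .
\]
Those with $i=6j-3$ hold identically, so at most $N$ equations remain. Multiplying them by $60r$ and adding zero rows gives a matrix $E\in\ZZ^{N\times N}$ with entries $O(r)$. We apply Section~\ref{sec:cells} to this matrix.

Define
\[
U_{\xi_0,\xi}(s,t):=\sum_{i=0}^N\Lambda_i(\xi_0,\xi)(t-i)^+,\qquad D(\xi):=\sum_{j=1}^r\xi_j(1-\xi_j),
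\]
and let $\psi$ be the squared distance to the centre of $\Omega$. The following lemma, also proved in the appendix, says that the norm of $U_{1,\xi}$ detects whether $\xi$ is Boolean.

\begin{lemma}[Diagonal form of the norm]\label{lem:norm}
There are an integer $Z$ and rationals $\beta,\chi$, computable in time polynomial in $R$, with
\[
R\lesssim Z\lesssim R,\qquad 1\lesssim\beta\le1/r,\qquad R^2\lesssim\chi,
\]
such that the following hold, where $\|\cdot\|:=\|\cdot\|_\Lcal/Z$.
\begin{enumerate}
\item For $\xi\in[0,1]^r$ we have $\|U_{1,\xi}\|\le1-2\beta D(\xi)$. For $\xi\in\{0,1\}^r$ we have $\|U_{1,\xi}\|\ge1-1/Z$.
\item For all $(\xi_0,\xi)$ we have $\langle U_{\xi_0,\xi},\psi\rangle_\Lcal=\chi\,\xi_0$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Approximation of convex functions]\label{lem:approx}
There is a fixed integer power $Q$ of $r$, independent of $\omega$ and $g$, such that $Q\ge R/Z$ and the following holds. Let $u$ be convex, and let $(\xi_0,\xi)$ be associated with $\lambda(u)$ by \eqref{eq:readout}. Put $\xi'_j:=\min\{\xi_j,\xi_0\}$ and $e:=J(u)/\omega$. Then $\xi'\in[0,\xi_0]^r$ and
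\[
|\xi-\xi'|_\infty\le Qe,\qquad |B\xi'-\xi_0b|_\infty\le Qe,\qquad \|u-U_{\xi_0,\xi'}\|\le Q(e+\omega\xi_0).
\]
\end{lemma}

\begin{proof}
Write $\lambda=\lambda(u)\ge0$. Lemma~\ref{lem:rigidity}(ii) gives $|\lambda-\Lambda(\xi_0,\xi)|_\infty\lesssim e$ and $|B\xi-\xi_0b|_\infty\lesssim e$. Since $\lambda_{6j-2}\ge0$, we get $(\xi_j-\xi_0)^+\lesssim e$. Thus $|\xi-\xi'|_\infty\lesssim e$, and both estimates remain true with $\xi'$ in place of $\xi$. Moreover, $\sum_{i\ge0}\lambda_i\lesssim\xi_0+e$. Lemma~\ref{lem:rigidity}(ii) and \eqref{eq:flat} now give
\[
\sup_\Omega|u-\ell-U_{\xi_0,\xi'}|\lesssim J(u)+\omega(\xi_0+e)+e\lesssim e+\omega\xi_0 .
\]
We conclude by \eqref{eq:sup} and $R\lesssim Z$.
\end{proof}

We now fix the parameters, in the following order. First choose $\theta$, a fixed negative integer power of $r$, such that
\begin{equation}\label{eq:theta}
\theta\le\beta/6,\qquad 3\theta Z\|\psi\|_\Lcal\le\chi
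\end{equation}
for all $\omega$ and $g$. This is possible by Lemma~\ref{lem:norm}, because $\|\psi\|_\Lcal\lesssim R$. Next choose $\omega$, again a fixed negative integer power of $r$, admissible in Definition~\ref{def:cells} and such that
\[
2Q\omega\le\theta/r.
\]
Put $T:=20Q/\omega$. Finally, call a multiple $g$ of $4(N+5)/\omega$ \emph{admissible} if $ZT/(4m)\le1/(24N^2)$. Since $Z/m\lesssim1/R$, every multiple above a fixed power of $r$ is admissible.

Let $g$ be admissible and $0<\eps\le1/(4m)$. Let $f(\xi)=f_0+\sum_jf_j\xi_j$ be an affine function with $\sum_{j\ge0}|f_j|\le1$. Using \eqref{eq:readout}, define $c\in\RR^N$ by
\[
\sum_{i=1}^Nc_i\lambda_i=\xi_0+\theta\sum_{j=0}^rf_j\xi_j .
\]
Then $|c_i-1/(60r)|\le\theta/20\le1/(120r)$, so $c\in(0,1/4]^N$. Let $P_f\in\ri(K_R)$ be given by Proposition~\ref{prop:realization} with $\rho:=\eps Z$. All its weights are at least $2\eps$, since $1/(2m)\ge2\eps$ and $ZT/(8R)\ge T/(8Q)\ge2$.

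\begin{proposition}[Encoding in $K_R^\eps$]\label{prop:encoding}
With these choices, the following statements hold.
\begin{enumerate}
\item If $f\ge1/r$ on $S$, then $P_f\in K_R^\eps$. This includes the case $S=\emptyset$.
\item For each $z\in S$ there is a $2$-Lipschitz affine function $A_z$ on $\Acal$, nonnegative on $K_R^\eps$, such that $A_z(P_f)=\eps\theta\,(f(z)+1/r)$ for every $f$ as above.
\item Let $P_{-1}$ correspond to $f\equiv-1$, and put $\tau_0:=3\theta\eps Z/\chi$. Then $P_{-1}+\tau_0\Gamma(\psi)\in K_R^\eps$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $u$ be convex. We use the notation of Lemma~\ref{lem:approx} and write $U:=U_{\xi_0,\xi'}$. By Lemmas~\ref{lem:norm} and~\ref{lem:approx},
\begin{equation}\label{eq:U}
\|U\|\le\xi_0,\qquad\|u-U\|\le Qe+\frac{\theta}{2r}\xi_0 .
\end{equation}
By \eqref{eq:realization},
\begin{equation}\label{eq:I}
\frac{I_{P_f}(u)}{\eps Z}\ge10Qe+\xi_0+\theta\sum_{j=0}^rf_j\xi_j\ge10Qe .
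\end{equation}

For (i), by Lemma~\ref{lem:basic}(i) it suffices to show that $I_{P_f}(u)/(\eps Z)\ge\|u\|$. If $\xi_0\le4Qe$, then \eqref{eq:U} gives $\|u\|\le9Qe$ and we are done. Otherwise, rescale $u$ so that $\xi_0=1$. Then $Qe<1/4$. We claim that
\begin{equation}\label{eq:claim}
\theta f(\xi')\ge\theta/r-2\beta D(\xi').
\end{equation}
If $D(\xi')\ge3/16$, then $2\beta D(\xi')\ge2\theta$, and \eqref{eq:claim} follows from $f(\xi')\ge-1$. If $D(\xi')<3/16$, the nearest point $z\in\{0,1\}^r$ satisfies
\[
|\xi'-z|_\infty\le\tfrac43D(\xi')<\tfrac14.
\]
The integer vector $Bz-b$ then has entries of absolute value less than $3/4+Qe<1$, so $z\in S$. Hence $f(\xi')\ge1/r-\frac43D(\xi')$, which again gives \eqref{eq:claim}. Combining \eqref{eq:I}, \eqref{eq:claim} and $|f(\xi)-f(\xi')|\le Qe$, we obtain
\[
\frac{I_{P_f}(u)}{\eps Z}\ge1-2\beta D(\xi')+\frac\theta r+9Qe\ge\|U\|+\|u-U\|\ge\|u\| .
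\]

For (ii), let $u_z$ be the function of Lemma~\ref{lem:rigidity}(i) for $\lambda=\Lambda(1,z)$. Since $J(u_z)=0$ and $1/Z\le Q/R\le Q\omega$, Lemmas~\ref{lem:norm} and~\ref{lem:approx} give $\big|\|u_z\|-1\big|\le2Q\omega\le\theta/r$. Set
\[
A_z(P):=I_P(u_z)/Z-\eps(1-\theta/r).
\]
Its Lipschitz constant on $\Acal$ is $\|u_z\|\le2$. It is nonnegative on $K_R^\eps$ by Lemma~\ref{lem:basic}(i). The equality case of \eqref{eq:realization} gives $I_{P_f}(u_z)=\eps Z(1+\theta f(z))$, and hence the formula for $A_z(P_f)$.

For (iii), let $P:=P_{-1}+\tau_0\Gamma(\psi)$. By \eqref{eq:theta}, $|\tau_0\Gamma(\psi)|\le\eps$, so all weights of $P$ are at least $\eps$. Lemma~\ref{lem:norm}(ii), the Cauchy--Schwarz inequality and \eqref{eq:theta} yield
\[
\frac{\tau_0I_{\Gamma(\psi)}(u)}{\eps Z}=\frac{3\theta}{\chi}\langle u,\psi\rangle_\Lcal\ge3\theta\xi_0-\|u-U\| .
\]
Adding \eqref{eq:I} and using \eqref{eq:U}, we find
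\[
\frac{I_P(u)}{\eps Z}\ge10Qe+(1+2\theta)\xi_0-\|u-U\|\ge\xi_0+\|u-U\|\ge\|u\| .
\]
Thus $P\in K_R^\eps$ by Lemma~\ref{lem:basic}(i).
\end{proof}

\section{Lower bounds for the numerical methods}\label{sec:lower}

We first consider the iteration \eqref{eq:step}. The starting point in the next theorem is guaranteed to be feasible, and the subgradient is that of the actual objective \eqref{eq:objective}.

\begin{theorem}[Hardness of one iteration]\label{thm:step}
Let $\eps=\eps(m)\in(0,1/(4m)]$ be rational and computable in time polynomial in $m$. Fix $\alpha>0$.
\begin{enumerate}
\item Given $R$ and a rational $P\in K_R$, deciding whether $P\in K_R^\eps$ is coNP-complete.
\item Let the reference be a standard planar Brownian motion over one time step of length $\Delta$, and let $K=K_R$. Given $R$, rationals $\Delta,\tau_0>0$ and a rational $P^{(0)}\in K_R^\eps$, it is NP-hard to compute a point within distance $\eps m^{-\alpha}$ of the iterate $P^{(1)}$ in \eqref{eq:step}, whichever subgradient is used.
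\end{enumerate}
\end{theorem}

\begin{proof}
It is NP-complete to decide whether a system of equations $\xi_i+\xi_j+\xi_k=1$, each in three distinct unknowns, has a Boolean solution \cite{Sc78}. After adding unused unknowns, such a system is a Boolean system in our sense. Choose an admissible $g$, polynomial in $r$ and so large that $m^{-\alpha}\le\theta/32$. The objects of Section~\ref{sec:boolean} used below are then rational and computable in polynomial time.

If $S=\emptyset$, Proposition~\ref{prop:encoding}(i) gives $P_{-1}\in K_R^\eps$. If $z\in S$, then $A_z(P_{-1})\le-\eps\theta/2$, while $A_z$ is $2$-Lipschitz and nonnegative on $K_R^\eps$. This set is nonempty by Proposition~\ref{prop:encoding}(iii). Therefore
\begin{equation}\label{eq:gap}
\big|\Pi_{K_R^\eps}(P_{-1})-P_{-1}\big|\quad
\begin{cases}=0&\text{if }S=\emptyset,\\ \ge\eps\theta/4&\text{if }S\ne\emptyset.\end{cases}
\end{equation}

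This proves coNP-hardness in (i). If $P\in K_R\setminus K_R^\eps$, some facet inequality of $K_R$ fails on $B_\eps(P)\cap\Acal$. The vertices of $K_R$ are images of vertices of the polytope of martingale couplings. So they, and hence the facets, have polynomial encoding length \cite[Theorem~10.2]{Sc86}. The validity of an inequality is checked by linear programming, and its failure on the ball by rational arithmetic after squaring. Thus the problem is in coNP.

For (ii), we work on the lattice in $\Omega$. Passing to the integer lattice multiplies $\Delta$ and $\widetilde F$ by $g^2$, which is compensated by dividing the step size by $g^2$. Take $\tau_0$ from Proposition~\ref{prop:encoding}(iii) and
\[
P^{(0)}:=P_{-1}+\tau_0\Gamma(\psi)\in K_R^\eps .
\]
For $P=(\mu,\nu)\in K_R$ and any $\pi\in\mathcal M(\mu,\nu)$, we have
\[
\int\mathcal W_2^2(\pi_x,\delta_x)\,\mu(dx)=I_P(\psi)\le2(N+2)^2,\qquad \mathcal W_2(q_x,\delta_x)=\sqrt{2\Delta}.
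\]
The triangle inequality gives $|\widetilde F(P)^{1/2}-I_P(\psi)^{1/2}|\le\sqrt{2\Delta}$. For $\Delta\le1$, it follows that
\[
|\widetilde F(P)-I_P(\psi)|\le5(N+2)\sqrt\Delta\qquad\text{on }K_R.
\]
If $H\in\Lcal$ and $|H|=\eps$, then $P^{(0)}+H\in K_R$. Hence any subgradient $G^{(0)}$ at $P^{(0)}$ satisfies
\[
\big(G^{(0)}-\Gamma(\psi)\big)\cdot H\le\widetilde F(P^{(0)}+H)-\widetilde F(P^{(0)})-I_H(\psi)\le10(N+2)\sqrt\Delta .
\]
So $|\Pi_\Lcal G^{(0)}-\Gamma(\psi)|\le10(N+2)\sqrt\Delta/\eps$. Choose a rational $\Delta\le1$ of polynomial encoding length for which $\tau_0$ times this bound is at most $\eps\theta/32$. The projection onto $K_R^\eps$ is $1$-Lipschitz and ignores components orthogonal to $\Lcal$. Therefore
\[
\big|P^{(1)}-\Pi_{K_R^\eps}(P_{-1})\big|\le\eps\theta/32 .
\]
Consider any point within $\eps m^{-\alpha}$ of $P^{(1)}$. By \eqref{eq:gap}, its distance from $P_{-1}$ is at most $\eps\theta/16$ if $S=\emptyset$, and at least $3\eps\theta/16$ otherwise. Such a point therefore decides whether $S$ is empty.
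\end{proof}

Algorithm~2 of \cite{Ma26} passes the constraint $P\in K^\eps$ to a general solver. The couplings give $K_R$ a linear lift of size at most $m^2$, and one might hope for a similar description of $K_R^\eps$. To rule this out, we use three known results. Recall that the nonnegative rank of a matrix is the least $k$ for which it can be written as $(\langle a_i,b_j\rangle)_{ij}$ with $a_i,b_j\in\RR_+^k$. The semidefinite rank is defined in the same way with positive semidefinite $k\times k$ matrices.

\begin{enumerate}[label=(F\arabic*)]
\item Suppose a polytope has a linear (semidefinite) lift of size $k$. Then any matrix of values, at points of the polytope, of affine functions nonnegative on it has nonnegative (semidefinite) rank at most $k+1$ \cite{Ya91,FMPTW15,GPT13}.
\item The matrix $\big((1-x\cdot x')^2+2\big)_{x,x'\in\{0,1\}^k}$ has nonnegative rank $2^{\Omega(k)}$. This is the bound of \cite{BFPS15} for constant shifts of the unique disjointness matrix.
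\item For a 3-CNF formula $\Phi$ in $k$ variables, let $\Phi(x)$ be the fraction of clauses satisfied by $x\in\{0,1\}^k$. The matrix $(19/20-\Phi(x))$, indexed by all $x$ and all $\Phi$ with $\max\Phi\le9/10$, has semidefinite rank $k^{\Omega(\log k/\log\log k)}$ \cite[Theorem~1.5 and Proposition~1.13]{LRS15}.
\end{enumerate}

\begin{theorem}[Size of the descriptions of $K_R^\eps$]\label{thm:lifts}
There is $\alpha>0$ such that the following holds for infinitely many $R$ and every $\eps\in(0,1/(4m)]$. Each linear lift of $K_R^\eps$ has size at least $2^{m^\alpha}$, and each semidefinite lift has size at least $m^{\alpha\log m/\log\log m}$.
\end{theorem}

\begin{proof}
The set $K_R^\eps$ is a polytope, obtained by moving each facet of $K_R$ inwards by $\eps$ within $\Acal$. For $v,v'\in\{0,1\}$, the equations
\[
w+w_1-v=0,\qquad w+w_2-v'=0,\qquad v+w_2+w_3=1
\]
have exactly one Boolean solution, and it has $w=vv'$. Let $k$ be large. Using these equations once for each monomial of degree two or three in $k$ bits, we obtain a Boolean system with
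\[
r=k+4\tbinom k2+4\tbinom k3 .
\]
Its solutions $z(x)$ are indexed by $x\in\{0,1\}^k$, and each nonconstant multilinear monomial of degree at most three in $x$ is a coordinate of $z(x)$. Take the smallest admissible $g$, so that $k\le m\le k^{O(1)}$.

Let $\varphi\ge0$ be a multilinear polynomial of degree at most three on $\{0,1\}^k$, whose coefficients have absolute sum at most $r-1$. Then $(1+\varphi(x))/r=f(z(x))$ for an affine $f$ with $\sum|f_j|\le1$ and $f\ge1/r$ on $S$. By Proposition~\ref{prop:encoding},
\[
P_f\in K_R^\eps,\qquad A_{z(x)}(P_f)=\frac{\eps\theta}{r}\big(\varphi(x)+2\big).
\]
Thus (F1) applies to the matrix $(\varphi(x)+2)_{\varphi,x}$.

The polynomials $\varphi(x)=(1-x\cdot x')^2$ have coefficient sum at most $1+k^2$, and they give the matrix of (F2). The polynomials $\varphi=40(9/10-\Phi)$ have coefficient sum at most $400$, and they give $40$ times the matrix of (F3). Both bounds follow, since $k\ge m^{\Omega(1)}$.
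\end{proof}

\begin{remark}[Descriptions in the weights alone]
Any system of linear inequalities for $K_R$ in the weights alone yields, by shifting, one of the same size for $K_R^\eps$. So for the same values of $R$, the polytope $K_R$ has at least $2^{m^\alpha}$ facets. Coupling variables remove this difficulty for $K_R$, but no auxiliary variables remove it for $K_R^\eps$.
\end{remark}

The gap in Theorem~\ref{thm:step} is a small fraction of $\eps$. With price constraints the difficulty persists at the scale of $\eps$ itself, and it affects the choice of $P^{(0)}$. We use the basket $(R+1)y_1+y_2$, which maps $\{0,\dots,R\}^2$ bijectively onto $\{0,\dots,m-1\}$.

\begin{theorem}[Hardness of the initialization]\label{thm:start}
Fix $\gamma\ge1$. Let $K\subseteq K_R$ be obtained by prescribing the initial law and the prices of finitely many terminal payoffs, each of which is a call or a sum of two calls on the above basket. Given these rational data, a rational $\eps>0$ and a rational point $P\in K\cap\ri(K_R)$, it is NP-hard to distinguish between
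\[
K^\eps=\emptyset\qquad\text{and}\qquad P\in K^{\gamma\eps}.
\]
In particular, the largest $\eps$ with $K^\eps\ne\emptyset$ is NP-hard to approximate within any constant factor.
\end{theorem}

The point $P$ witnesses the standing assumptions of \cite[Section~4]{Ma26}, by Lemma~\ref{lem:basic}(ii). The reduction is from Label Cover. An instance consists of a bipartite graph on $V=V_1\cup V_2$, in which all vertices of $V_2$ have the same positive degree, a finite alphabet $\Sigma$, and a map $\pi_{vw}:\Sigma\to\Sigma$ for each edge $vw$ with $v\in V_1$, $w\in V_2$. A labelling satisfies $vw$ if $\pi_{vw}$ sends the label of $v$ to that of $w$. For each fixed $\delta>0$, it is NP-hard to distinguish instances where all edges can be satisfied from those where at most a fraction $\delta$ can \cite{ALMSS98,Ra98}; see \cite{Fe98} for the regularity. The use of such games to prove hardness for quadratic objectives is known from \cite{BeRo95}.

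\begin{proof}
We may assume that $\gamma$ is an integer and $|V|\ge4$. Take $\delta:=(2\gamma)^{-2}$.

\emph{The marginals.} Introduce two families of unknowns $\lambda^\pm_{v,l}$, for $v\in V$ and $l\in\Sigma$, and put $\xi^\pm:=|V|^{-1}\sum_{v,l}\lambda^\pm_{v,l}$. For every vertex $v$, edge $vw$ and label $l$, impose
\begin{equation}\label{eq:label}
\sum_{l'}\lambda^\pm_{v,l'}=\xi^\pm,\qquad \lambda^\pm_{w,l}=\sum_{l':\,\pi_{vw}(l')=l}\lambda^\pm_{v,l'} .
\end{equation}
Multiply the first equations by $|V|$, and add zero rows or columns to obtain a square integer matrix $E$. In Section~\ref{sec:cells}, take $1/\omega=8a(N+1)^2$ and $g=4(N+5)/\omega$. Let $P$ be given by Proposition~\ref{prop:realization} with
\[
c_i:=\frac1{|V|},\qquad T:=\Big\lceil\frac{8C_0N^2}{\delta\omega}\Big\rceil+64\gamma gR,\qquad\rho:=\frac1{24N^2T}.
\]

\emph{The constraints.} Let $\sigma_i$ have masses $1,-2,1$ at the points $(-1,i-1/g)$, $(-1,i)$ and $(-1,i+1/g)$. For $w\in V_2$ and $l\in\Sigma$, let $i^\pm$ be the indices of the unknowns $\lambda^\pm_{w,l}$, and put $H_{w,l}:=(0,\sigma_{i^+}-\sigma_{i^-})\in\Lcal$. These vectors are orthogonal and have norm $\sqrt{12}$. Let $\Lcal'$ be their span and $K:=K_R\cap(P+\Lcal')$. Since $P\in\ri(K_R)$, we have $\aff(K)=P+\Lcal'$.

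A law on $Y_R$ is determined by the prices of the basket calls with strikes $0,\dots,m-2$. The three atoms of $\sigma_i$ have consecutive basket values. Adding $\sigma_i$ therefore raises the price at the middle strike by one and changes no other price. So $K$ is obtained by prescribing $\mu$, the sum of the two call prices attached to each $H_{w,l}$, and the call price at every other strike.

Put $\eps_*:=\sqrt{12}\,g\rho/\sqrt{|V_2|}$ and choose a rational $\eps\in(\eps_*,2\eps_*]$. All these data are computable in polynomial time. We shall use that, for convex $u$,
\begin{equation}\label{eq:butterfly}
0\le g\int u\,d\sigma_i\le\lambda_i(u),
\end{equation}
with equality on the right for the functions of Lemma~\ref{lem:rigidity}(i).

\emph{Suppose that all edges can be satisfied.} Let $\lambda^+$ be the indicator of a satisfying labelling, let $\lambda_0=|V|$, and set all other unknowns to zero. Lemma~\ref{lem:rigidity}(i) gives a convex function $u^+$. Define $u^-$ in the same way from $\lambda^-$. Then $I_P(u^\pm)=\rho$ by \eqref{eq:realization}. By \eqref{eq:butterfly}, $I_H(u^-)=-I_H(u^+)$ for $H\in\Lcal'$, and $\|u^+\|_{\Lcal'}=\rho/\eps_*$. Thus $P+H\in K$ implies $|I_H(u^+)|\le\rho$. So $K$ lies in a slab of half-width $\eps_*$ in $P+\Lcal'$, and $K^\eps=\emptyset$.

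\emph{Suppose that at most a fraction $\delta$ of the edges can be satisfied.} Let $u$ be convex. By Lemma~\ref{lem:rigidity}(ii), its kinks satisfy \eqref{eq:label} up to the error $e:=C_0N^2J(u)/\omega$. Fix a sign, omit it from the notation, and put
\[
\Xi:=\xi+e,\qquad M:=\Big(\frac1{|V_2|}\sum_{w\in V_2}\sum_{l}\lambda_{w,l}^2\Big)^{1/2}.
\]
If $\Xi>0$, label the vertices independently, giving $v$ the label $l$ with probability at least $\lambda_{v,l}/\Xi$. An edge $vw$ is then satisfied with probability at least
\[
\Xi^{-2}\sum_l\lambda_{w,l}(\lambda_{w,l}-e)\ge\Xi^{-2}\Big(\sum_l\lambda_{w,l}^2-e\,\Xi\Big).
\]
Averaging over the edges gives $M^2\le\delta\Xi^2+e\,\Xi$, and hence $M\le\sqrt\delta\,(\xi+2e/\delta)$. This also holds if $\Xi=0$. We apply it to both signs and use \eqref{eq:butterfly}, the choice of $T$ and \eqref{eq:realization}:
\[
\|u\|_{\Lcal'}\le\frac{\rho}{\eps_*}(M^++M^-)\le\frac{\sqrt\delta\,\rho}{\eps_*}\Big(\xi^++\xi^-+\frac{4e}\delta\Big)\le\frac{I_P(u)}{2\gamma\eps_*}.
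\]
The weights that vary along $\Lcal'$ are at least $\rho T/(8R)\ge8\gamma g\rho\ge2\gamma\eps_*$. Lemma~\ref{lem:basic}(i) now gives $P\in K^{2\gamma\eps_*}\subseteq K^{\gamma\eps}$.
\end{proof}

\section{Further remarks and tractable cases}\label{sec:further}

We return to $n$ time steps, $m$ points per date and $n_c$ linear constraints on the weights. The following elementary observations show where the lower bounds stop.

\paragraph{When there is only one asset.}
For $d=1$, two finitely supported laws with equal means are in convex order exactly when their call prices are ordered at all their atoms. Within its affine hull, $K$ is thus described by at most $(3n+1)m+n_c$ inequalities $v\cdot P\ge v_0$. Let $v'$ be the projection of $v$ onto the direction space of $K$. Then $K^\eps$ is described by the inequalities $v\cdot P\ge v_0+\eps|v'|$, and the projection in \eqref{eq:step} is a convex quadratic program of polynomial size. Dimension two is therefore the first in which Theorem~\ref{thm:lifts} can hold.

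\paragraph{A tractable feasible set in every dimension.}
Using the couplings as variables gives $K$ a linear lift of size at most $nm^2+n_c$. Let $\bar P\in\ri(K)$, and define
\[
K_\vartheta:=\vartheta\bar P+(1-\vartheta)K,\qquad\vartheta:=\frac{\eps}{\eps+\sqrt{2(n+1)}} .
\]
This is a compact convex subset of $\ri(K)$ with a lift of the same size. It contains $K^\eps$. Indeed, $K$ has diameter at most $\sqrt{2(n+1)}$, so $P+\frac{\vartheta}{1-\vartheta}(P-\bar P)\in K$ for $P\in K^\eps$.

The proofs of \cite[Proposition~4.5 and Theorem~4.8]{Ma26} use only that the feasible set is a compact convex subset of $\ri(K)$ containing an optimizer. Under the same hypotheses, they apply to $K_\vartheta$. Each projection is then a convex quadratic program of polynomial size, at the price of reintroducing the coupling variables.

\paragraph{Approximating the largest admissible radius.}
Suppose that the data are rational and $k:=\dim K\ge1$. Let $H_1,\dots,H_k$ be a rational orthogonal basis of the direction space of $K$, with lengths in $[1/2,1]$. Let $\eps'$ be the largest number for which some $P$ satisfies $P\pm\eps'H_j\in K$ for all $j$. It is the value of a linear program of polynomial size. The convex hull of these $2k$ points contains the ball of radius $\eps'/(2\sqrt k)$ around $P$ in $\aff(K)$, and lies in the ball of radius $\eps'$. So the largest $\eps$ with $K^\eps\neq\emptyset$ belongs to $[\eps'/(2\sqrt k),\eps']$.

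Unless $\mathrm P=\mathrm{NP}$, the constant $\gamma$ in Theorem~\ref{thm:start} therefore cannot be replaced by $2\sqrt{\dim K}$. We do not determine the best factor between these two bounds.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:rigidity}]
Put $L_k(\lambda):=\sum_{i=0}^N\kappa_{ik}\lambda_i$. By Definition~\ref{def:cells},
\begin{equation}\label{eq:L}
L_0(\lambda)=a\Big(\sum_{i\ge1}\lambda_i-\lambda_0\Big),\qquad L_k(\lambda)=L_0(\lambda)+(E\lambda)_k\quad(k\ge1),
\end{equation}
and
\begin{equation}\label{eq:sumh}
\sum_{i=0}^N\lambda_ih_i(s)=\sum_{i=0}^Ni\lambda_i+\omega\sum_{k=0}^NL_k(\lambda)(s-k)^+ .
\end{equation}

For (i), all the $L_k(\lambda)$ vanish, so $\sum_i\lambda_ih_i$ is constant. Define
\[
u_\lambda(s,t):=\max\Big\{0,\ \max_{0\le j\le N}\sum_{i=0}^j\lambda_i\big(t-h_i(s)\big)\Big\}.
\]
The $j$-th sum differs by an affine function from $\sum_{i>j}\lambda_ih_i(s)$, which is convex. Hence $u_\lambda$ is convex. On $\Omega$ the curves are ordered, so $u_\lambda=\sum_i\lambda_i(t-h_i(s))^+$ there. This function is affine on each trapezoid and zero on $C_-$. On $C_+$ it equals $t\sum_i\lambda_i$ minus a constant. Thus $J(u_\lambda)=0$. Finally, $\lambda(u_\lambda)=\lambda$ because $h_i(-1)=i$.

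For (ii), write $J=J(u)$ and let $\ell_C$ be as in \eqref{eq:cell}, whose proof uses only convexity. After subtracting an affine function from $u$, we may assume that $\ell_{C_-}=0$. Put $C_{N+1,k}:=C_+$ for all $k$, and let $\gamma_{ik}$ be the slope of $\ell_{C_{ik}}$ in the variable $t$.

The cells $C_{ik}$ and $C_{i,k+1}$ share a vertical segment of length at least $1/2$, on which their affine functions differ by at most $J$. Hence $|\gamma_{ik}-\gamma_{i,k+1}|\le4J$. On the left side of $\Omega$, for $1\le i\le N+1$,
\[
\sum_{j<i}\lambda_j=\big(u(-1,i)-u(-1,i-1)\big)-\big(u(-1,0)-u(-1,-1)\big).
\]
By \eqref{eq:cell}, the first bracket is within $J$ of $\gamma_{i0}$, and the second is within $J$ of zero. Therefore
\[
\Big|\gamma_{ik}-\sum_{j<i}\lambda_j\Big|\le(4N+6)J\qquad\text{for all }i,k.
\]

Let $w:=\sum_i\lambda_i(t-h_i(s))^+$. On $C_-$ we have $|u-w|\le J$. On a vertical segment in $C_{ik}$, the slope of $w$ is $\sum_{j<i}\lambda_j$, and the increment of $u$ is within $J$ of $\gamma_{ik}$ times the length. Every other point of $\Omega$ is reached from $C_-$ by at most $N+1$ such segments, of total length at most $N+2$. Thus $\sup_\Omega|u-w|=O(N^2J)$, which is the second estimate.

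The top side of $\Omega$ lies in $C_+$. So $w(\cdot,N+1)$ is within $O(N^2J)$ of an affine function on $[-1,N+1]$. By \eqref{eq:sumh}, its second difference at $s=k$, with unit step, equals $-\omega L_k(\lambda)$. Hence $|L_k(\lambda)|=O(N^2J/\omega)$ for $0\le k\le N$, and \eqref{eq:L} gives the first estimate.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Let $\Theta_i(t):=(1-|t-i|)^+$. Expanding the definition of $\Lambda$ gives
\[
U_{\xi_0,\xi}=\xi_0U_*+\sum_{j=1}^r(2\xi_j-\xi_0)\phi_j,
\]
where
\[
U_*:=60r\,t^++10\sum_{i=1}^N(t-i)^+,\qquad \phi_j:=\Theta_{6j-4}-3\Theta_{6j-3}+3\Theta_{6j-2}-\Theta_{6j-1}.
\]

Let $w$ be either $U_*$ or a polynomial of degree at most two in $(s,t)$. On $[0,N+1]$, the function $U_*$ interpolates $60ri+5i(i-1)$ linearly between the integers $i$. In both cases, for fixed $s$ and $t'\in(-1,1)$, the value $w(s,i+t')$ is a polynomial of degree at most two in $i\in\{1,\dots,N\}$. Since $g^{-1}\ZZ$ is invariant under integer shifts, the same is true of $\sum_{X_R}\Theta_iw$ and $\sum_{Y_R}\Theta_iw$. Third differences annihilate such polynomials, so
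\[
\sum_{X_R}\phi_jw=\sum_{Y_R}\phi_jw=0 .
\]
Taking $w$ affine shows that $\Gamma(\phi_j)=(-\phi_j|_{X_R},\phi_j|_{Y_R})$. Taking $w=U_*$ and $w=\psi$ then gives
\[
\langle\phi_j,U_*\rangle_\Lcal=\langle\phi_j,\psi\rangle_\Lcal=0.
\]
The $\phi_j$ are translates with disjoint supports, so they are orthogonal and have the same norm.

Put $a_0:=\|U_*\|_\Lcal^2$ and $a_1:=\|\phi_1\|_\Lcal^2$. Then
\[
\|U_{1,\xi}\|_\Lcal^2=a_0+a_1\sum_j(2\xi_j-1)^2=a_0+ra_1-4a_1D(\xi).
\]
By \eqref{eq:sup}, $a_0,a_1\lesssim R^2$. Since $|\phi_1|\ge1$ for $t\in[5/2,3]$, we also have $a_1\ge Rg/2=R^2/(2N+4)$. Set
\[
Z:=\big\lceil\sqrt{a_0+ra_1}\,\big\rceil,\qquad\beta:=a_1/Z^2,\qquad\chi:=\langle U_*,\psi\rangle_\Lcal .
\]
These numbers are computable in time polynomial in $R$. The bounds on $Z$ and $\beta$ follow, as does (ii). Statement (i) follows from $\sqrt{1-4\beta D}\le1-2\beta D$ and $\sqrt{a_0+ra_1}\ge Z-1$.

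It remains to bound $\chi$ from below. Both grids are symmetric about the centre of $\Omega$. Hence $\Gamma(\psi)$ is obtained by centring $-\psi|_{X_R}$ and $\psi|_{Y_R}$, and
\[
\chi=|X_R|\Cov_{X_R}(U_*,\psi)+|Y_R|\Cov_{Y_R}(U_*,\psi),
\]
with covariances taken under the uniform laws. Under either law, $s$ and $t$ are independent and $\tilde t:=t-3r$ is symmetric. So each covariance equals $\Cov(U_*,\tilde t^2)$ under the corresponding law.

For every convex function $w$ of $t$, we have $\Cov(w,\tilde t^2)\ge0$. Indeed, subtract from $w$ the affine function that agrees with it at the two zeros of $\tilde t^2-\EE[\tilde t^2]$. This does not change the covariance, and the difference has the sign of $\tilde t^2-\EE[\tilde t^2]$. Since $U_*-5|\tilde t|$ is convex, we obtain, with $\tilde t'$ an independent copy of $\tilde t$,
\[
\Cov(U_*,\tilde t^2)\ge5\Cov(|\tilde t|,\tilde t^2)\ge\frac52\,\EE\Big[\big||\tilde t|-|\tilde t'|\big|^3\Big].
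\]
Under the uniform law on $Y_R$, the variable $\tilde t$ is uniform on $g^{-1}\ZZ\cap[-3r-1,3r+1]$. The last expectation is then bounded below by a positive absolute constant. Therefore $R^2\lesssim\chi$.
\end{proof}

\end{document}
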